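\documentclass[12pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}
\parskip = 8pt

\title{\sc On Independent Exact Pivots for Weibull Competing Risks under Generalized Progressive Hybrid Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Koley and Kundu (\textit{Metrika}, 80, 401--426, 2017) found the marginal distributions of the maximum likelihood estimators (MLEs) for two exponential competing risks under generalized progressive hybrid censoring. Each of these distributions contains the parameter of the other cause, so it gives an exact confidence interval only if that parameter is known. In this paper we obtain an exact joint distribution that is free of nuisance parameters. We allow any number of Weibull causes with different shapes, and one further cause with an unspecified hazard. We show that the gamma transforms of the scale MLEs, each randomized within a single Poisson term, are independent and uniformly distributed for every sample size. The randomization is given by an explicit determinant. This yields exact confidence rectangles for the scales when the shapes are known, and exact joint confidence regions for the shapes and scales of two causes when they are not. We also extend the marginal distribution of Koley and Kundu to this model, prove the monotonicity property that they assumed, and evaluate the limit that they left open. Their data set is analyzed again.
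\end{abstract}

\noindent {\sc Key Words and Phrases:} Competing risk; generalized progressive hybrid censoring; Weibull distribution; maximum likelihood estimator; exact pivot; stochastic monotonicity.

\noindent {\sc AMS Subject Classifications:} 62N01, 62E15, 62F25.

\section{\sc Introduction}

In a life test with competing risks, every failure is recorded together with its cause, and the aim is to estimate the hazard of each cause. Such tests are seldom run to the end. Under the generalized progressive hybrid censoring scheme of Cho et al.\ \cite{cho}, $R_i$ surviving units are withdrawn at the $i$-th failure time $Z_i$, and the test ends at $\max\{Z_k,\min\{T,Z_m\}\}$. The number of failures and the total time on test are then both random, and they are dependent. This makes exact inference difficult even for exponential lifetimes.

For a single exponential cause, the exact distribution of the MLE under progressive hybrid schemes has been obtained by Cramer and Balakrishnan \cite{CB}, Cho et al.\ \cite{cho} and G\'orny and Cramer \cite{GC}; see Cramer \cite{cramer} for a unified treatment. For two exponential causes with means $\theta_1,\theta_2$, the main theorem of Koley and Kundu \cite{KK} gives the density of $\widehat\theta_1$, given that it exists, as an alternating sum of shifted gamma densities. Formulas of the same kind for other schemes are due to Mao et al.\ \cite{mao}, Koley et al.\ \cite{KKG} and Cho and Lee \cite{CL}.

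Confidence limits are obtained from these formulas by inverting the distribution function, which must therefore be monotone in the parameter. Balakrishnan and Iliopoulos \cite{BI} and van Bentum and Cramer \cite{vBC} proved this for several schemes with one cause. Iliopoulos \cite{ilio} treated it for exponential competing risks under generalized Type-I hybrid censoring, and Balakrishnan et al.\ \cite{BCI} showed that the limits need not exist. In \cite{KK} the monotonicity is assumed, the limit of the distribution function as $\theta_1\to\infty$ is not determined, and the Weibull case is posed as a problem. There is also a more basic difficulty. The distribution of $\widehat\theta_1$ depends on $\theta_2$, and the guarantee of exactness is lost when $\theta_2$ is replaced by an estimate.

Our main result, Theorem \ref{main}, removes this difficulty. For any number of Weibull causes, acting together with a cause of unspecified hazard, it gives one pivot for each Weibull cause, and these pivots are exactly independent and uniform. Each pivot lies between two consecutive gamma distribution functions evaluated at the standardized MLE. For a Poisson process observed over a fixed time, it reduces to the randomized version, in the sense of Stevens \cite{stevens}, of the limits of Garwood \cite{garwood}. Related chi-square limits for a hybrid life test with one exponential cause were studied by Epstein \cite{epstein} and Fairbanks et al.\ \cite{FMD}. We are not aware of an earlier independence result of this kind for competing risks. Theorem \ref{marg} extends the marginal distribution of \cite{KK} to the larger model, and Theorem \ref{mono} settles the monotonicity and the limit.

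The paper is arranged as follows. Section 2 describes the model and Section 3 states the distributional results. Confidence sets are treated in Section 4, a data set is analyzed in Section 5, and Section 6 concludes. The proofs are in the Appendix.

\section{\sc Notations, Model descriptions and MLEs}
\subsection{\sc Notations}
\begin{eqnarray*}
Z_i,\ \delta_i: & & \hbox{time and cause of the $i$-th observed failure.}\\
N(t): & & \hbox{number of failures observed in $(0,t]$.}\\
T^*,\ J: & & \hbox{termination time, and $J=N(T^*)$.}\\
D_c: & & \hbox{number of observed failures of cause $c$.}\\
\gamma_v= & & n-\textstyle\sum_{u<v}(1+R_u),\ 1\le v\le m+1,\ \hbox{where } \gamma_{m+1}=0.\\
h_c,\ \Lambda_c: & & \hbox{hazard and cumulative hazard of cause $c$.}\\
p_d(z)= & & e^{-z}z^d/d!,\ \hbox{with } p_{-1}=0.\\
G_d(z)= & & \textstyle\int_0^zp_{d-1}(u)\,du \hbox{ for } d\ge1,\ \hbox{and } G_0=1;\ \hbox{thus } G_d-G_{d+1}=p_d.\\
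\chi^2_\nu(u): & & \hbox{$u$-quantile of the chi-square law with $\nu$ degrees of freedom.}
\end{eqnarray*}

\subsection{\sc Model descriptions, MLEs}

Each of $n$ independent units is exposed to the causes $0,1,\ldots,K$, whose cause specific hazards are locally integrable on $[0,\infty)$. For $c\ge1$ we assume that $h_c>0$ on $(0,\infty)$ and $\Lambda_c(\infty)=\infty$. The hazard $h_0\ge0$ is unknown and otherwise arbitrary; it may vanish.

At the $i$-th failure, $R_i$ survivors chosen at random are withdrawn, where $m+R_1+\cdots+R_m=n$. Deadlines
$$\infty\ge t_0\ge t_1\ge\cdots\ge t_{m-1}>t_m=0$$
are fixed in advance, and $T^*$ is the first time $t$ with $t\ge t_{N(t)}$. Generalized progressive hybrid censoring is the case $t_j=\infty$ for $j<k$ and $t_j=T$ for $k\le j<m$. Type-I, progressive Type-II and progressive Type-I hybrid censoring are also included.

If $N(t)=j$, the number of units on test at time $t$ is
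$$Y_j(t)=\gamma_{j+1}1_{\{t<t_j\}}.$$
Thus $N$ is a Markov chain that moves from $j$ to $j+1$ through cause $c$ at rate $Y_j(t)h_c(t)$. Write $Y(t)=Y_{N(t)}(t)$. The number of units that leave the test at $Z_i$ is $r_i=Y_{i-1}(Z_i)-Y_i(Z_i)\ge1$, and the other $r^*=n-\sum_{i\le J}r_i$ units leave at a deadline. Put
\begin{equation}\label{H}
H_c=\int_0^\infty Y(t)h_c(t)\,dt=\sum_{i=1}^Jr_i\Lambda_c(Z_i)+r^*\Lambda_c(T^*).
\end{equation}
The likelihood is
\begin{equation}\label{lik}
\Big\{\prod_{i=1}^J\gamma_i\,h_{\delta_i}(Z_i)\Big\}\exp\Big(-\sum_{c=0}^KH_c\Big).
\end{equation}
We use one of the following two conditions.
\begin{itemize}
\item[(W)] $K$ is arbitrary and $\Lambda_c(t)=t^{\beta_c}/\theta_c$, with $\beta_c,\theta_c>0$, for $c=1,\ldots,K$.
\item[(M)] Either $K=1$, or $K=2$ and $h_1/h_2$ is monotone.
\end{itemize}
Any two Weibull causes satisfy (M). Under (W) let $W_c=\sum_ir_iZ_i^{\beta_c}+r^*(T^*)^{\beta_c}$, so that $H_c=W_c/\theta_c$. For given $\beta_c$, the MLE of $\theta_c$ exists if and only if $D_c>0$, and then
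$$\widehat\theta_c=\frac{W_c}{D_c},\qquad H_c=\frac{D_c\widehat\theta_c}{\theta_c}.$$
The model of \cite{KK} is (W) with $K=2$, $\beta_1=\beta_2=1$ and $h_0=0$. There $W_1=W_2=W$ is the total time on test.

\section{\sc Main Result: Exact joint and conditional distributions}

Let $\mathcal I=\{i\le J:\delta_i\neq0\}$. A \emph{relabelling} is a vector $\eta\in\{1,\ldots,K\}^{\mathcal I}$ in which each $c$ occurs $D_c$ times. Define the $K\times K$ matrix $Q^\eta$ and the polynomial $\Pi$ by
\begin{equation}\label{Pi}
Q^\eta_{bc}=\frac1{H_b}\sum_{i:\,\eta_i=c}r_i\Lambda_b(Z_i),\qquad
\Pi(y)=\frac{\sum_\eta\det\{I+\diag(y_c-1)\,Q^\eta\}\prod_{i\in\mathcal I}h_{\eta_i}(Z_i)}{\sum_\eta\prod_{i\in\mathcal I}h_{\eta_i}(Z_i)},
\end{equation}
where $y=(y_1,\ldots,y_K)$ and $\eta$ runs over all relabellings. The polynomial $\Pi$ does not involve $h_0$. Under (W) it does not involve $\theta_1,\ldots,\theta_K$ either.

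\begin{theorem}\label{main}
Assume {\rm(W)} or {\rm(M)}. Then $\Pi$ is the generating function of a probability distribution on $\{0,1\}^K$. Given the data, draw $(\epsilon_1,\ldots,\epsilon_K)$ from this distribution, and draw $V_1,\ldots,V_K$ independently from the uniform distribution on $(0,1)$. Then, for every $n$, every removal plan, all deadlines and every $h_0$, the variables
\begin{equation}\label{Psi}
\Psi_c=G_{D_c}(H_c)-(1-\epsilon_c)V_c\,p_{D_c}(H_c),\qquad c=1,\ldots,K,
\end{equation}
are independent and uniformly distributed on $(0,1)$.
\end{theorem}
\begin{proof} The proof is given in the Appendix. \end{proof}

\noindent{\bf Comment:} The randomization has a narrow range, since
\begin{equation}\label{sand}
G_{D_c+1}(H_c)\le\Psi_c\le G_{D_c}(H_c),
\end{equation}
and the two bounds differ by at most $(2\pi D_c)^{-1/2}$. In the model of \cite{KK} the matrix $Q^\eta$ has rank one. Hence at most one $\epsilon_c$ equals $1$, and
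\begin{equation}\label{expo}
P(\epsilon_c=1\mid\hbox{data})=\frac{D_c}{J}\Big(1-\frac{r^*T}{W}\Big).
\end{equation}

Unknown shapes call for more than one pivot for each cause. Fix $0=\tau_0<\tau_1<\cdots<\tau_q=\infty$. Let $D_{cl}$, $H_{cl}$ and $\Psi_{cl}$ be computed as above from the part of the test in $(\tau_{l-1},\tau_l]$. Here $\Lambda_c$ is replaced by $\Lambda_c-\Lambda_c(\tau_{l-1})$, the time $\tau_l$ is treated as a deadline, and fresh random numbers are used for each $l$. If $T^*\le\tau_{l-1}$, put $\Psi_{cl}=1-V_{cl}$.

\begin{corollary}\label{cells}
Under {\rm(M)}, the $Kq$ variables $\Psi_{cl}$ are independent and uniform on $(0,1)$.
\end{corollary}

The next theorem gives the distribution of a single MLE, whatever the other causes may be.

\begin{theorem}\label{marg}
Assume {\rm(W)}. There are non-increasing right-continuous functions $1\ge\pi_0\ge\pi_1\ge\cdots\ge\pi_m=0$ on $(0,\infty)$, with $\pi_0(0+)=1$, which do not depend on $\theta_1$ and satisfy
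\begin{equation}\label{law}
P(D_1=d,\ W_1\in dw)=\frac1{\theta_1}p_{d-1}\Big(\frac w{\theta_1}\Big)\{\pi_{d-1}(w)-\pi_d(w)\}\,dw-p_d\Big(\frac w{\theta_1}\Big)\,d\pi_d(w)
\end{equation}
for $0\le d\le m$, the first term being absent for $d=0$. For $0<v<1$ and $x>0$ put
$$b_d(v)=\inf\{w>0:\pi_d(w)\le v\}\in[0,\infty],$$
$$j(v)=\min\{i\ge1:b_i(v)\le ix\},\qquad \omega(v)=\min\{j(v)x,\ b_{j(v)-1}(v)\}.$$
Then
\begin{equation}\label{cdf}
P(\widehat\theta_1\le x\mid D_1>0)=\frac{\int_0^1G_{j(v)}(\omega(v)/\theta_1)\,dv}{\int_0^1G_1(b_0(v)/\theta_1)\,dv},
\end{equation}
and the denominator equals $P(D_1>0)$.
\end{theorem}

The proof constructs the $\pi_d$ as integrals of the likelihood. For exponential causes they have a closed form.

\begin{corollary}\label{closed}
Assume {\rm(W)} with all $\beta_c=1$ and $h_0=0$, and let $\lambda'=\sum_{c\ge2}1/\theta_c$. Then
$$\pi_d(w)=\sum_{j=d}^{m-1}p_{j-d}(\lambda'w)\rho_j(w),\qquad
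\rho_j(w)=\sum_{i=1}^{j+1}\Big(\frac{\gamma_it_j}{w}-1\Big)_+^{j}\prod_{\substack{l=1\\ l\ne i}}^{j+1}\frac{\gamma_l}{\gamma_i-\gamma_l},$$
where $u_+^0=1_{\{u>0\}}$, and $\rho_j=1$ if $t_j=\infty$. The conditional PDF of $\widehat\theta_1$ given $D_1>0$ is
$$\frac1{P(D_1>0)}\sum_{i=1}^m i\Big[\frac1{\theta_1}p_{i-1}\Big(\frac{ix}{\theta_1}\Big)\{\pi_{i-1}(ix)-\pi_i(ix)\}-p_i\Big(\frac{ix}{\theta_1}\Big)\pi_i'(ix)\Big].$$
\end{corollary}

\noindent{\bf Comment:} For $K=2$ and generalized progressive hybrid censoring, this is the density considered in Theorem 1 of \cite{KK}. (In the arXiv version of that theorem, the binomial coefficients counting the orders of the causes are missing.)

\section{\sc Confidence interval}

\subsection{\sc Known shapes}

Assume (W) with known shapes, as in the exponential model. Then $\xi_c=(1-\epsilon_c)V_c$ can be generated without knowing any scale parameter, and
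$$\Psi_c=(1-\xi_c)G_{D_c}(W_c/\theta_c)+\xi_cG_{D_c+1}(W_c/\theta_c)$$
contains no unknown except $\theta_c$. Let $\mathcal C_c$ be the set of $\theta_c$ for which $\alpha_c/2\le\Psi_c\le1-\alpha_c/2$. By Theorem \ref{main}, the events $\{\theta_c\in\mathcal C_c\}$ are independent with probabilities $1-\alpha_c$. Therefore, for all parameter values and every $h_0$,
$$P(\theta_1\in\mathcal C_1,\ldots,\theta_K\in\mathcal C_K)=\prod_{c=1}^K(1-\alpha_c).$$
This probability is unconditional, so it includes samples with $D_c=0$, for which $\mathcal C_c$ may be unbounded or empty. If $D_c>0$, then $\Psi_c$ decreases continuously from $1$ to $0$ as $\theta_c$ increases. So $\mathcal C_c$ is a non-empty bounded interval whenever the MLE exists, and by (\ref{sand}),
\begin{equation}\label{outer}
\mathcal C_c\subset\bigg[\frac{2W_c}{\chi^2_{2D_c+2}(1-\alpha_c/2)},\ \frac{2W_c}{\chi^2_{2D_c}(\alpha_c/2)}\bigg].
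\end{equation}

\subsection{\sc Unknown shapes}

Consider two Weibull causes with all four parameters unknown, any other causes being merged into cause $0$. Take $q=2$ in Corollary \ref{cells}. For each candidate value of $(\beta_1,\theta_1,\beta_2,\theta_2)$ compute the four pivots, using the same uniform random numbers throughout. The candidates for which all four lie in $[\alpha/2,1-\alpha/2]$ form a confidence region with coverage exactly $(1-\alpha)^4$. With $K=1$, the same construction gives a region for $(\beta_1,\theta_1)$ alone, with coverage exactly $(1-\alpha)^2$.

These regions are bounded when all $D_{cl}$ are positive. Indeed, (\ref{sand}) then confines each $H_{cl}$ to a compact subset of $(0,\infty)$. The ratio
$$\frac{H_{c2}}{H_{c1}}=\frac{\int_{\tau_1}^\infty Y(t)(t/\tau_1)^{\beta_c-1}dt}{\int_0^{\tau_1}Y(t)(t/\tau_1)^{\beta_c-1}dt}$$
increases from $0$ to $\infty$ with $\beta_c$. Hence $\beta_c$, and then $\theta_c$, is confined to a compact subset of $(0,\infty)$.

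\subsection{\sc Inverting the conditional distribution function}

The interval of \cite{KK} is obtained by equating (\ref{cdf}), at the observed value of $\widehat\theta_1$, to $1-\alpha/2$ and to $\alpha/2$. The following theorem decides when this is possible.

\begin{theorem}\label{mono}
Assume {\rm(W)}, and fix $x>0$, $\beta_1$ and the hazards of the other causes. Then $P_{\theta_1}(\widehat\theta_1\le x\mid D_1>0)$ is strictly decreasing in $\theta_1$, unless it is identically $1$. It tends to $1$ as $\theta_1\to0$. As $\theta_1\to\infty$ it tends to
$$F_\infty(x)=\frac{\int_0^x\pi_0(w)\,dw-x\pi_1(x)}{\int_0^\infty\pi_0(w)\,dw},$$
which is read as $0$ if the denominator is infinite.
\end{theorem}

In the model of \cite{KK}, $\widehat\theta_1$ is unbounded, so the decrease is strict. Corollary \ref{closed} gives $\int_0^\infty\pi_0\le m\theta_2$. For small $w$ all $\rho_j(w)$ equal $1$, so that $\pi_0(w)-\pi_1(w)=p_{m-1}(w/\theta_2)>0$. The numerator of $F_\infty(x)$ is at least $\int_0^x(\pi_0-\pi_1)$, and hence $F_\infty(x)>0$ for every $x>0$. The upper confidence limit of \cite{KK} exists if and only if $F_\infty(\widehat\theta_{1,obs})<\alpha/2$. For fixed $\theta_2$ we have $F_\infty(x)\to1$ as $x\to\infty$, in agreement with the non-existence that they observed for large estimates.

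\section{\sc Data Analysis}

We use the censored mouse mortality sample in Section 6.2 of \cite{KK}, with exponential causes. It has $W=28962$, $D_1=7$ and $D_2=18$. The test ended at the $25$-th failure, so $r^*=0$. By (\ref{expo}), $(\epsilon_1,\epsilon_2)$ equals $(1,0)$ with probability $7/25$ and $(0,1)$ otherwise. Table \ref{tab} shows the bounds (\ref{outer}), which contain our 95\% intervals for every outcome of the randomization. For these data even the bounds are slightly shorter than the intervals of \cite{KK}. The rectangle $\mathcal C_1\times\mathcal C_2$ has confidence coefficient exactly $0.9025$.

\begin{table}[h!]
\centering
\caption{95\% intervals for the mouse data.\label{tab}}
\vspace{0.1in}
\begin{tabular}{|c|c|c|c|}
\hline
 & MLE & Interval of \cite{KK} & Bounds (\ref{outer})\\
\hline
$\theta_1$ & 4137 & (2018, 10397) & (2008, 10291)\\
$\theta_2$ & 1609 & (1018, 2790) & (1018, 2715)\\
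\hline
\end{tabular}
\end{table}

\section{\sc Conclusion}

Under progressive hybrid censoring, the scale MLEs of competing Weibull causes are dependent, and the distribution of each involves all the hazards. We have shown that a small randomization nevertheless turns them into independent uniform pivots, even when a further cause is left unspecified. The results have three limitations. The exact pivots need auxiliary random numbers. With unknown shapes we obtain exact confidence regions, but not the distribution of the MLEs of the shapes. Finally, Corollary \ref{cells} covers at most two modelled causes at a time. To extend it one would need Lemma \ref{pos} below for three or more left-truncated Weibull causes; the other steps hold for arbitrary hazards.

\section*{Appendix: The Proofs of the Main Results}

For $1\le b,c\le K$ put
$$H_{bc}=\sum_{i:\,\delta_i=c}r_i\Lambda_b(Z_i),\qquad Q_{bc}=H_{bc}/H_b.$$
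Thus $Q$ is the matrix $Q^\eta$ of the observed labels. The proof of Theorem \ref{main} rests on three lemmas. The first two need neither (W) nor (M).

\begin{lemma}\label{key}
Let $t_0<\infty$, $x_c>0$ and $\kappa_c\in\mathbb C$, and put $\Phi=\prod_{c=1}^Kx_c^{D_c}e^{(1-x_c+\kappa_c)H_c}$. Then
\begin{equation}\label{zero}
E\Big[\Phi\,\det\big(1_{\{b=c\}}(D_c-x_cH_c)+\kappa_cH_{bc}\big)_{b,c=1}^K\Big]=0.
\end{equation}
\end{lemma}

\begin{proof}
All the random variables involved are bounded. We write the expectation as an integral of matrix products and then integrate by parts. The final cancellation is of the same kind as in Piola's identity for Jacobians.

\noindent\emph{Step 1: matrices.} Define matrices $\Gamma(t)$, $L(t)$ and $C(t)=\Gamma(t)L(t)-L(t)\Gamma(t)$, acting on $v=(v_0,\ldots,v_m)^\top$, by
$$(\Gamma v)_j=Y_jv_j,\qquad (Lv)_j=Y_j(v_{j+1}-v_j),\qquad\hbox{so that}\quad (Cv)_j=Y_j(Y_j-Y_{j+1})v_{j+1}.$$
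Their last rows are zero, and they are constant between deadlines. Put
$$a=h_0+\sum_{c=1}^Kx_ch_c,\qquad g=\sum_{c=1}^K\kappa_ch_c,\qquad \Omega=aL+g\Gamma.$$
Let $P_x$ be the model in which $h_c$ is replaced by $x_ch_c$ for $c\ge1$. By (\ref{lik}), $E[\Phi X]=E_x[X\exp\int_0^{t_0}gY]$ for every bounded statistic $X$. Under $P_x$ the chain $N$ has generator $aL$. By the Feynman--Kac formula, the matrices
$$U(s,t)_{jj'}=E_x\Big[1_{\{N(t)=j'\}}\exp\int_s^tgY\ \Big|\ N(s)=j\Big]$$
are absolutely continuous in $s$ and $t$, with $\partial_tU=U\Omega(t)$ and $\partial_sU=-\Omega(s)U$.

For matrix functions $X_1,\ldots,X_p$ and times $0<s_1<\cdots<s_p<t_0$, write
$$\langle X_1(s_1),\ldots,X_p(s_p)\rangle=e_0^\top U(0,s_1)X_1(s_1)U(s_1,s_2)\cdots X_p(s_p)U(s_p,t_0)\mathbf 1,$$
where $e_0=(1,0,\ldots,0)^\top$ and $\mathbf 1=(1,\ldots,1)^\top$. For distinct times in any other order, the arguments are first sorted by time. The bracket is thus symmetric and multilinear.

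\noindent\emph{Step 2: the expectation.} Let $S\subset\{1,\ldots,K\}$ and choose indices $b_c$ for $c\in S$. The product $\prod_{c\in S}H_{b_cc}$ is a sum over choices of one failure of each cause in $S$, and the chosen failures are necessarily distinct. Under $P_x$, a failure of cause $c$ from state $j$ occurs at rate $x_ch_cY_j$, and $Y_j-Y_{j+1}$ units leave with it. The Markov property therefore gives
$$E\Big[\Phi\prod_{c\in S}H_{b_cc}\Big]=\int_{(0,t_0)^S}\big\langle (x_ch_c\Lambda_{b_c}C)(s_c),\ c\in S\big\rangle\,ds .$$
Apply $x_c\,\partial/\partial x_c$ once for each $c\notin S$, keeping the $\kappa$'s fixed. On the left this produces the factor $D_c-x_cH_c$. On the right, Duhamel's formula
$$\frac{\partial U(s,t)}{\partial x_c}=\int_s^tU(s,u)h_c(u)L(u)U(u,t)\,du$$
shows that it inserts the argument $(x_ch_cL)(s_c)$, integrated over $s_c\in(0,t_0)$. Expanding the determinant, we find that the left side of (\ref{zero}) equals $x_1\cdots x_K\,\Delta$, where
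$$\Delta=\sum_\sigma\sgn(\sigma)\int_{(0,t_0)^K}\big\langle X_{\sigma(1)1}(s_1),\ldots,X_{\sigma(K)K}(s_K)\big\rangle\,ds,\qquad X_{bc}=h_c\big(1_{\{b=c\}}L+\kappa_c\Lambda_bC\big),$$
and $\sigma$ runs over the permutations of $\{1,\ldots,K\}$.

Since the bracket is symmetric, $\Delta$ is an alternating multilinear function of the columns of the array $(X_{bc})$. We may therefore add all the other columns to the first. This replaces $X_{b1}$ by $\sum_cX_{bc}=h_bL+\Lambda_b\,gC$.

\noindent\emph{Step 3: integration by parts.} Fix $\sigma$ and distinct times $s_2,\ldots,s_K$, none of them a deadline. Let
$$\ell(s)=\big\langle L(s),X_{\sigma(2)2}(s_2),\ldots,X_{\sigma(K)K}(s_K)\big\rangle .$$
Between the deadlines and the times $s_c$, the function $\ell$ is absolutely continuous. Its derivative is obtained by replacing $L$ with $\Omega L-L\Omega=gC$. The integral over $s_1$ in the term $\sigma$ of $\Delta$ is therefore
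\begin{equation}\label{parts}
\int_0^{t_0}(h_{\sigma(1)}\ell+\Lambda_{\sigma(1)}\ell')\,ds=\Lambda_{\sigma(1)}(t_0)\,\ell(t_0-)-\sum_{0<s<t_0}\Lambda_{\sigma(1)}(s)\{\ell(s+)-\ell(s-)\}.
\end{equation}
Here $\ell(t_0-)=0$, because $L\mathbf 1=0$.

There is no jump at a deadline $s$. To see this, let $v$ be the vector standing to the right of $L(s)$ in the bracket. The $j$-th entry of $\{L(s-)-L(s+)\}v$ is $\gamma_{j+1}(v_{j+1}-v_j)$ if $t_j=s$, and it is zero otherwise. Suppose $t_j=s$. Since $t_{j+1}\le t_j$, rows $j$ and $j+1$ of $\Omega$, $L$ and $C$ vanish after time $s$. Hence $v_j=v_{j+1}=0$ if some $s_c$ exceeds $s$, and $v_j=v_{j+1}=1$ if none does.

When $s$ crosses $s_c$, the product $LX_{\sigma(c)c}$ changes to $X_{\sigma(c)c}L$. The difference is $\kappa_ch_c\Lambda_{\sigma(c)}(CL-LC)$. So (\ref{parts}) equals
$$-\sum_{c=2}^K\Lambda_{\sigma(1)}(s_c)\Lambda_{\sigma(c)}(s_c)\,\kappa_ch_c(s_c)\,\big\langle(CL-LC)(s_c),\ X_{\sigma(c')c'}(s_{c'}),\ c'\ne1,c\big\rangle .$$
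The $c$-th summand does not change when $\sigma(1)$ and $\sigma(c)$ are interchanged, whereas $\sgn(\sigma)$ does. The signed sum over $\sigma$ therefore vanishes, and $\Delta=0$.
\end{proof}

\begin{lemma}\label{det}
For $1\le c\le K$ and $d\ge1$ let $\psi_{c,d}$ be smooth with compact support in $(0,\infty)$, and let $\psi_{c,0}=0$. Put
$$A_c=\frac{\psi_{c,D_c}'(H_c)}{p_{D_c-1}(H_c)},\qquad B_c=\frac{\psi_{c,D_c}(H_c)-\psi_{c,D_c+1}(H_c)}{p_{D_c}(H_c)},$$
with $A_c=0$ if $D_c=0$. Then $E\det\{\diag(B_c)+\diag(A_c-B_c)\,Q\}=0$.
\end{lemma}

\begin{proof}
First let $t_0<\infty$. For a function $\phi(d,z)$ define
$$\mathcal S\phi=d\,\phi(d,z)-z\,\phi(d+1,z),\qquad \nabla\phi=\partial_z\phi(d,z)+\phi(d+1,z)-\phi(d,z).$$
We claim that
\begin{equation}\label{multi}
E\det\big(1_{\{b=c\}}\,\mathcal S\phi_b(D_b,H_b)+\nabla\phi_b(D_b,H_b)\,H_{bc}\big)_{b,c}=0
\end{equation}
whenever all $\phi_b(d,\cdot)$ are smooth with compact support. The left side is linear in each $\phi_b$ and involves only $0\le d\le m+1$.

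For $\phi=x^de^{(1-x+\kappa)z}$ we have $\mathcal S\phi=(d-xz)\phi$ and $\nabla\phi=\kappa\phi$. The matrices $(\kappa_bH_{bc})$ and $(\kappa_cH_{bc})$ have the same principal minors. Hence Lemma \ref{key} gives (\ref{multi}) for all functions $\phi_b=x_b^de^{\mathrm i\xi_bz}$ with $x_b>0$ and $\xi_b$ real. The sequences $(x^d)_{0\le d\le m+1}$, $x>0$, span $\mathbb R^{m+2}$, so Fourier inversion in $z$ proves the claim.

Now take $\phi_c(d,z)=\psi_{c,d}(z)/\{zp_{d-1}(z)\}$ for $d\ge1$, and $\phi_c(0,z)=0$. Use $zp_{d-1}=d\,p_d$ and $(zp_{d-1})'=(d-z)p_{d-1}$. At $(d,z)=(D_c,H_c)$ we get
$$\mathcal S\phi_c=B_c,\qquad \mathcal S\phi_c+z\nabla\phi_c=(d-z)\phi_c+z\,\partial_z\phi_c=A_c .$$
So (\ref{multi}) is the assertion.

If $t_0=\infty$, replace each $t_j$ by $\min(t_j,\tau)$ and let $\tau\to\infty$. The data are unchanged on $\{T^*<\tau\}$, and $T^*<\infty$ almost surely. As $A_c$, $B_c$ and $Q$ are bounded uniformly in $\tau$, the identity passes to the limit.
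\end{proof}

The determinant in (\ref{Pi}) has the form of the generating function of a determinantal point process, but for a single $\eta$ it can have negative coefficients. The next lemma shows that averaging over relabellings removes them. Its first case uses the classical argument for the non-negativity of mixed discriminants; see Bapat \cite{bapat}.

\begin{lemma}\label{pos}
Under {\rm(W)} or {\rm(M)}, all coefficients of $\Pi$ are non-negative.
\end{lemma}

\begin{proof}
If $\mathcal I$ is empty, then $\Pi=1$. Suppose that it is not, and assume (W). Let $u_c$ be the column vector with entries $u_{ci}=r_i\Lambda_c(Z_i)$, $i\in\mathcal I$. Since $h_c(Z_i)=\beta_cu_{ci}/(r_iZ_i)$, the weight of a relabelling is $\prod_iu_{\eta_ii}$ times a positive factor that does not depend on $\eta$.

By the identity $\det(I+XX')=\det(I+X'X)$, the determinant in (\ref{Pi}) equals that of the $\mathcal I\times\mathcal I$ matrix with $i$-th row
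$$e_i^\top+(y_{\eta_i}-1)\,u_{\eta_i}^\top/H_{\eta_i}.$$
Multiply this row by $x_{\eta_i}u_{\eta_ii}$, where $x_1,\ldots,x_K$ are indeterminates, and sum over \emph{all} $\eta\in\{1,\ldots,K\}^{\mathcal I}$. By linearity in each row, the sum is
\begin{equation}\label{pencil}
\det\sum_{c=1}^K\Big\{x_c\Big(\diag(u_c)-\frac{u_cu_c^\top}{H_c}\Big)+x_cy_c\,\frac{u_cu_c^\top}{H_c}\Big\}.
\end{equation}
Thus $\Pi(y)$ is a positive multiple of the coefficient of $\prod_cx_c^{D_c}$ in (\ref{pencil}).

By (\ref{H}) we have $\sum_iu_{ci}\le H_c$. The Cauchy--Schwarz inequality then shows that $\diag(u_c)-u_cu_c^\top/H_c$ is positive semidefinite. The matrix in (\ref{pencil}) can therefore be written as $\sum_lz_lv_lv_l^\top$, where the $v_l$ are real vectors and each $z_l$ is one of the monomials $x_c$, $x_cy_c$. By the Cauchy--Binet formula its determinant is
$$\sum_{|S|=|\mathcal I|}\{\det(v_l)_{l\in S}\}^2\prod_{l\in S}z_l,$$
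which has non-negative coefficients.

Now assume (M). The matrix $Q^\eta$ has non-negative entries and row sums at most $1$. This settles $K=1$. For $K=2$, dropping the superscript, the coefficients of $1$, $y_1$ and $y_2$ in the determinant are
$$(1-Q_{11})(1-Q_{22})-Q_{12}Q_{21},\quad Q_{11}(1-Q_{22})+Q_{12}Q_{21},\quad Q_{22}(1-Q_{11})+Q_{12}Q_{21},$$
and all three are non-negative. The coefficient of $y_1y_2$ is
$$\det Q^\eta=\frac1{H_1H_2}\sum_{i,j:\ \eta_i=1,\ \eta_j=2}r_ir_j\{\Lambda_1(Z_i)\Lambda_2(Z_j)-\Lambda_1(Z_j)\Lambda_2(Z_i)\}.$$
In the weighted sum over $\eta$, pair the term $(\eta,i,j)$ with the term $(\eta',j,i)$, where $\eta'$ is $\eta$ with the labels of $i$ and $j$ exchanged. Each pair contributes a positive multiple of
$$\{h_1(Z_i)h_2(Z_j)-h_1(Z_j)h_2(Z_i)\}\{\Lambda_1(Z_i)\Lambda_2(Z_j)-\Lambda_1(Z_j)\Lambda_2(Z_i)\}.$$
The ratio $\Lambda_1(t)/\Lambda_2(t)$ is the mean of $h_1/h_2$ over $(0,t)$ with weight $h_2$. It is therefore monotone in the same direction as $h_1/h_2$, and the product is non-negative.
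\end{proof}

\noindent{\sc Proof of Theorem \ref{main}:}
The polynomial $\Pi$ has degree at most one in each variable, and $\Pi(1,\ldots,1)=1$. By Lemma \ref{pos} it is a probability generating function on $\{0,1\}^K$. If $D_c=0$, column $c$ of $Q^\eta$ vanishes, so $\Pi$ is free of $y_c$ and $\epsilon_c=0$. It follows that $0<\Psi_c<1$ almost surely.

Let $\mathcal F$ be generated by the failure times, the set $\mathcal I$ and $D_1,\ldots,D_K$. The $r_i$ and $H_c$ are $\mathcal F$-measurable. By (\ref{lik}), the conditional probability given $\mathcal F$ that the observed labels equal $\eta$ is proportional to $\prod_ih_{\eta_i}(Z_i)$. Hence
$$E\Big[\prod_cy_c^{\epsilon_c}\,\Big|\,\mathcal F\Big]=\Pi(y)=E\big[\det\{I+\diag(y_c-1)Q\}\,\big|\,\mathcal F\big].$$
Let $S$ be a non-empty subset of $\{1,\ldots,K\}$. Put $y_c=1$ for $c\notin S$ and homogenize in the other variables. For bounded $\mathcal F$-measurable $A_c,B_c$ this gives
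\begin{equation}\label{hom}
E\prod_{c\in S}\{\epsilon_cA_c+(1-\epsilon_c)B_c\}=E\det\{\diag(B_c)+\diag(A_c-B_c)Q\}_{S\times S}.
\end{equation}

Let $F_c$ be smooth with compact support in $(0,1)$, and define $A_c,B_c$ as in Lemma \ref{det} with $\psi_{c,d}=F_c\circ G_d$. Then $A_c=F_c'(G_{D_c}(H_c))$, and $B_c$ is the mean of $F_c'$ over the interval in (\ref{sand}). Integrating out the $V_c$ shows that the left side of (\ref{hom}) is $E\prod_{c\in S}F_c'(\Psi_c)$. The right side vanishes by Lemma \ref{det}, applied after the causes outside $S$ have been merged into cause $0$. Thus
\begin{equation}\label{orth}
E\prod_{c\in S}F_c'(\Psi_c)=0 .
\end{equation}

For $S=\{c\}$ this says that the law of $\Psi_c$ has zero distributional derivative on $(0,1)$, so it is uniform. Every bounded measurable function on $(0,1)$ with integral zero is an almost everywhere limit of a uniformly bounded sequence of functions $F_c'$. Hence (\ref{orth}) holds with such functions in place of the $F_c'$. For bounded measurable $f_c$, write $f_c=\int f_c+(f_c-\int f_c)$ and expand the product. We obtain $E\prod_cf_c(\Psi_c)=\prod_c\int_0^1f_c$, which proves independence. \qed

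\noindent{\sc Proof of Corollary \ref{cells}:}
Condition on the history up to $\tau_{l-1}$ and on the random numbers already used. If the test has ended, the $\Psi_{cl}$ are independent and uniform by definition. Otherwise let $N(\tau_{l-1})=j$. By the Markov property, the part of the test in $(\tau_{l-1},\tau_l]$ is an experiment as in Section 2.2. It has $\gamma_{j+1}$ units, hazards $h_c(\tau_{l-1}+\cdot)$ and deadlines $(\min\{t_{j+i},\tau_l\}-\tau_{l-1})_+$, $i\ge0$; the first index with a zero deadline takes the role of $m$. Condition (M) still holds. By Theorem \ref{main}, $\Psi_{1l},\ldots,\Psi_{Kl}$ are conditionally independent and uniform. Induction on $l$ completes the proof. \qed

\noindent{\sc Proof of Theorem \ref{marg}:}
Merge the causes $2,\ldots,K$ into cause $0$, and write $\lambda=1/\theta_1$. Define locally finite measures on $(0,\infty)$ by
$$\mu_d(dw)=\frac{E[Q_{11};\,D_1=d,\,W_1\in dw]}{\lambda p_{d-1}(\lambda w)}\ \ (d\ge1),\qquad
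\nu_d(dw)=\frac{E[1-Q_{11};\,D_1=d,\,W_1\in dw]}{p_d(\lambda w)}\ \ (d\ge0).$$
They vanish for $d>m$. They do not depend on $\lambda$, because $Q_{11}$ does not, and (\ref{lik}) depends on $\lambda$ only through the factor $\lambda^{D_1}e^{-\lambda W_1}$.

Apply Lemma \ref{det} with $K=1$, $\lambda=1$ and a single non-zero function $\psi_{1,d}=\psi$. It gives
$$\int\psi'\,d\mu_d+\int\psi\,d\nu_d-\int\psi\,d\nu_{d-1}=0 .$$
So $\mu_d$ has distributional derivative $\nu_d-\nu_{d-1}$, and $\sum_{i>d}\mu_i$ has derivative $-\nu_d$. The measure $\sum_{i>d}\mu_i$ therefore has a non-increasing right-continuous density, which we call $\pi_d$. Then $\pi_m=0$, $\nu_d=-d\pi_d$, and $\mu_d$ has density $\pi_{d-1}-\pi_d\ge0$. This proves (\ref{law}).

Define $b_d(v)$ for all $v>0$. For $w>0$ we have $b_d(v)>w$ if and only if $v<\pi_d(w)$. Fix $0<v<\pi_0(0+)$, so that $b_0\ge\cdots\ge b_m=0$ and $b_0>0$. Let $S_1<S_2<\cdots$ be the points of a Poisson process of rate $\lambda$, and let $S_0=0$. Define $\widetilde D\le m$ and $\widetilde W$ by
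$$\{\widetilde D\ge d\}=\{S_d\le b_{d-1}\}\quad(1\le d\le m+1),\qquad \widetilde W=\max(S_{\widetilde D},b_{\widetilde D}).$$
The event $\{\widetilde D=d\}$ is the disjoint union of $\{b_d<S_d\le b_{d-1}\}$, which is absent for $d=0$, and $\{S_d\le b_d<S_{d+1}\}$. On the first, $\widetilde W$ has density $\lambda p_{d-1}(\lambda w)1_{\{b_d\le w<b_{d-1}\}}$. The second is empty unless $0<b_d<\infty$, in which case it gives mass $p_d(\lambda b_d)$ to $\widetilde W=b_d$.

Integrating these expressions over $0<v<\pi_0(0+)$ gives the right side of (\ref{law}). A comparison of total masses shows that $\pi_0(0+)=1$. Thus $(D_1,W_1)$ has the law of $(\widetilde D,\widetilde W)$ with $v$ uniform on $(0,1)$.

For fixed $v$ we have $P(\widetilde D>0)=G_1(\lambda b_0)$. To prove (\ref{cdf}) it remains to check that, with $j=j(v)$ and $\omega=\omega(v)$,
$$\{\widetilde D>0,\ \widetilde W\le x\widetilde D\}=\{S_j\le\omega\}.$$
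If $\widetilde D<j$, then $\widetilde W\ge b_{\widetilde D}>x\widetilde D$ and $S_j>b_{j-1}$, so neither event occurs. If $\widetilde D=j$, each event reduces to $S_j\le jx$. If $\widetilde D>j$, then $S_j<\widetilde W\le b_j\le\omega\le jx$, so both occur. \qed

\noindent{\sc Proof of Corollary \ref{closed}:}
Put $q_d(w)=p_d(\lambda w)\pi_d(w)$ and $q_{-1}=0$. Integrating (\ref{law}) gives
\begin{equation}\label{flow}
q_d(w)+P(D_1=d,\,W\le w)=1_{\{d=0\}}+\lambda\int_0^w\{q_{d-1}(s)-q_d(s)\}\,ds .
\end{equation}
By Gronwall's inequality this system has only one bounded solution.

Without the deadlines, the normalized spacings $\gamma_i(Z_i-Z_{i-1})$, with $Z_0=0$, are independent exponential variables of rate $\lambda+\lambda'$, and the causes are independent labels. On the scale of total time on test, the failures of cause $1$ and of the other causes are therefore the first points of independent Poisson processes $N_1$ and $N'$, of rates $\lambda$ and $\lambda'$, and $W$ is a stopping time. Dynkin's formula for $1_{\{N_1(\min(W,w))=d\}}$ shows that $P(W>w,\,N_1(w)=d)$ also solves (\ref{flow}). Hence $\pi_d(w)=P(W>w\mid N_1(w)=d)$.

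Given $N_1(w)=d$ and $N'(w)=j-d$ with $j<m$, the total time on test reaches $w$ at the calendar time $w\sum_{i=1}^{j+1}\Delta_i/\gamma_i$, where the $\Delta_i$ are the spacings of $j$ uniform points in $(0,1)$. The test is still running if and only if this time is less than $t_j$. For distinct $a_i$ we have the classical formula (see Dempster and Kleyle \cite{DK})
$$P\Big(\sum_{i=1}^{j+1}a_i\Delta_i<y\Big)=\sum_{i=1}^{j+1}\frac{(y-a_i)_+^j}{\prod_{l\ne i}(a_l-a_i)},$$
which also underlies the spline formulas of \cite{CB,GC}. With $a_i=1/\gamma_i$ and $y=t_j/w$ it equals $\rho_j(w)$. Averaging over $N'(w)$ gives $\pi_d$. For $d\ge1$ this function is continuous and piecewise smooth, so the PDF follows from (\ref{law}). \qed

\noindent{\sc Proof of Theorem \ref{mono}:}
Let $\lambda=1/\theta_1$, and put
$$P_-(\lambda)=P(D_1>0,\,W_1\le xD_1),\qquad P_+(\lambda)=P(D_1>0,\,W_1>xD_1).$$
We have $P_->0$, because $\omega(v)>0$. The laws for different $\lambda$ are equivalent, so $P_+$ is either identically zero or always positive. Assume the latter. We show that $P_+/(P_-+P_+)$ is strictly decreasing in $\lambda$.

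First let $\lambda\ge1/x$. On $\{W_1>xD_1\}$ the factor $\lambda^{D_1}e^{-\lambda W_1}$ is strictly decreasing in this range, and hence so is $P_+$. The sum $P_-+P_+=\int_0^1G_1(\lambda b_0)\,dv$ is non-decreasing. This settles the first range.

Now let $\lambda\le1/x$. The function
$$\zeta_i(z)=\frac{zG_i'(z)}{G_i(z)}=\Big\{\int_0^1t^{i-1}e^{z(1-t)}dt\Big\}^{-1},\qquad \zeta_i(\infty)=0,$$
is increasing in $i$ and strictly decreasing in $z$. Also $\zeta_i(iz)\ge\zeta_1(z)$ for $z\le1$, because $te^{z(1-t)}\le1$ on $(0,1)$. Fix $v$. Since $\omega\le jx$ and $\omega\le b_0$, we get $\zeta_j(\lambda\omega)\ge\zeta_1(\lambda x)$ and $\zeta_j(\lambda\omega)\ge\zeta_1(\lambda b_0)$. So the ratios $G_j(\lambda\omega)/G_1(\lambda x)$ and $G_j(\lambda\omega)/G_1(\lambda b_0)$ are non-decreasing in $\lambda$. By the first, $P_-/G_1(\lambda x)$ is non-decreasing. Next,
$$\frac{P_+(\lambda)}{G_1(\lambda x)}=\int_0^1\frac{G_1(\lambda b_0)}{G_1(\lambda x)}\Big\{1-\frac{G_j(\lambda\omega)}{G_1(\lambda b_0)}\Big\}\,dv .$$
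If $b_0\le x$, then $j=1$ and $\omega=b_0$, and the integrand is zero. If $b_0>x$, the first factor is strictly decreasing, as $\zeta_1(\lambda b_0)<\zeta_1(\lambda x)$, and the second is non-negative and non-increasing. Since the integral is positive, it is strictly decreasing. Hence $P_+/P_-$ is strictly decreasing, which settles the second range.

As $\lambda\to\infty$, both integrals in (\ref{cdf}) tend to $1$. As $\lambda\to0$, monotone convergence gives
$$\lambda^{-1}P(D_1>0)\to\int_0^1b_0(v)\,dv=\int_0^\infty\pi_0(w)\,dw .$$
Since $G_j(\lambda\omega)\le\lambda mx$, dominated convergence gives
$$\lambda^{-1}P_-(\lambda)\to\int_0^1\min\{x,b_0(v)\}1_{\{b_1(v)\le x\}}\,dv=\int_0^x\pi_0(w)\,dw-x\pi_1(x).$$
The ratio of the last two limits is $F_\infty(x)$. \qed

\end{document}
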